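\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Xr}{X_{\mathrm r}}

\begin{document}

\title[Symbolic Abstractions with Near-Optimal Sample Complexity]{Data-Driven Symbolic Abstractions of Contractive Systems with Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many samples are needed to build a symbolic model of an unknown discrete-time control system, together with an \emph{alternating bisimulation function} (ABF) of precision $\epsilon$. The state set is compact and convex in $\R^n$, there are $m$ inputs, a Euclidean Lipschitz bound $L\ge1$ is known, and noise-free transitions can be sampled at chosen states. We replace scenario optimization by an adaptive test along rescaled trajectories. Whenever the test is passed, it yields an ABF with certainty, and every incrementally exponentially stable system passes it for suitable parameters. For systems that contract in one step by a factor $\lambda<1$ on the unit ball, start at the origin and have $m\ge2$ inputs, the optimal worst-case number of samples is
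\[
\Big(\frac{L^2-\lambda}{L(1-\lambda)}\Big)^{n}\,\epsilon^{-\ln m/\ln(1/\lambda)}
\]
up to factors polynomial in $n$, for fixed $L,\lambda,m$, all large $n$ and all $\epsilon\le1/6$. The lower bound covers every adaptive randomized method that is sound, with a fixed confidence above $1/2$, on all $L$-Lipschitz systems. Thus the state dimension disappears from the exponent of $1/\epsilon$, and the cost is polynomial in $n$ exactly when $L=1$. On the same class, non-adaptive methods, including i.i.d.\ and grid sampling, need $\Omega((5\epsilon)^{-n})$ samples.
\end{abstract}

\maketitle

\section{Introduction}

{\bf Motivations.} A symbolic model is a finite-state substitute for a control system on which controllers can be synthesized automatically~\cite{Tab09}. If the two systems are related by an alternating bisimulation function (ABF), their trajectories stay within a known distance $\epsilon$ for all time, and controllers can be transferred in both directions. When the dynamics are available only through a simulator, both the model and the ABF must be obtained from finitely many transitions. The number of transitions then decides which systems can be handled.

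{\bf State of the Art.} Lavaei and Frazzoli~\cite{LF22} fix a template for the ABF, fit it by a scenario program on i.i.d.\ samples, and use Lipschitz continuity to obtain a guarantee with confidence $1-\beta$. For quadratic templates and a relation that covers the $n$-dimensional state set, their sample size is at least of order $\epsilon^{-2n}$ (cf.\ Remark~\ref{Rem:compare}). Later works obtain confidence one by covering the state set with samples~\cite{ALZ23,SNL24}, and treat networks one subsystem at a time~\cite{Lav23,SNL24}. Other results exploit known structure, such as polynomial dynamics~\cite{SZL24} or monotonicity~\cite{SMM26}, or accept a positive probability of violation~\cite{DSA21,CPM24}. The survey~\cite{SAG26} identifies exponential growth in the dimension as a limitation of Lipschitz-based guarantees. We are not aware of an earlier result that determines how much of this cost is necessary for constructing an ABF.

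{\bf Original Contributions.} We assume a compact convex state set, a known Lipschitz bound $L\geq1$, and a noise-free simulator that can be initialized at chosen states. The same access is used in~\cite{LF22} to compute the abstract transitions. In this setting we improve the main theorem of~\cite{LF22} as follows.
\begin{itemize}
\item We give a test that needs no template and no scenario program, and that yields an ABF with certainty whenever it is passed. For suitable parameters, it is passed by every incrementally exponentially stable system (Theorem~\ref{Thm:main}).
\item For fixed $n$, it uses $O(\epsilon^{-n})$ samples even when every state is initial. On each such system whose Lipschitz constant is strictly below $L$, its cost is within a factor $O(\log(1/\epsilon))$ of the best possible for that system (Corollary~\ref{Cor:instance}).
\item For one-step $\lambda$-contractions of the unit ball that start at the origin and have $m\ge2$ inputs, we determine the minimax cost in high dimension up to factors polynomial in $n$. It is $\B^n\epsilon^{-d}$, with $\B=(L^2-\lambda)/(L(1-\lambda))$ and $d=\ln m/\ln(1/\lambda)$. Non-adaptive sampling cannot attain this rate (Theorem~\ref{Thm:lower}).
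\end{itemize}
Contraction is never given to the procedure as a promise: its answer must be correct for every $L$-Lipschitz system. The main new step is Lemma~\ref{Lem:decrease}. It shows that an error which fails to decrease is forced ever closer to a rescaled sampled trajectory, until a contradiction is reached. All proofs are in the Appendix.

{\bf Relevant Works.} The closest technique is that of Siegelmann, Paganini and Mallada~\cite{SPM26}. They verify stability of an equilibrium through finite-time decrease of a norm, using a number of trajectories that is logarithmic in the precision and exponential in the dimension. We also check a finite-step decrease on geometrically spaced scales, and we convert it to a one-step inequality in the usual manner of converse Lyapunov theory (see, \emph{e.g.,}~\cite{GGLW14}). The exponent $d$ is known from symbolic models whose states are input sequences~\cite{LGG13,ZTA16}, where an incremental Lyapunov function is given in advance. Building only the reachable part of a symbolic model appears in~\cite{PBD12}. Rescaling the gap between two trajectories is a classical device for estimating Lyapunov exponents~\cite{BGS76}; here it serves to certify trajectories that were not sampled.

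Our instance-wise lower bound follows the hidden-perturbation method of certified Lipschitz optimization~\cite{BCG21}. For finding fixed points of expansive maps, exponential lower bounds go back to~\cite{HPV89}; see~\cite{Dia25} for Lipschitz constants near one. Lower bounds for estimating reachable sets from samples are given in~\cite{LTSM26}.

\section{Discrete-Time Deterministic Control Systems}

\subsection{Notation and Preliminaries}
We write $\N=\{0,1,\dots\}$ and $\N^+=\{1,2,\dots\}$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathbb B(p,r)$ is the closed ball with center $p$ and radius $r$. A set is \emph{$r$-separated} if its points are at mutual distances greater than $r$. Every point of a set lies within distance $r$ of any maximal $r$-separated subset.

The Euclidean projection onto a compact convex set $X\subset\R^n$ is denoted by $\Pi$, and it is $1$-Lipschitz. Kirszbraun's theorem~\cite{Kir34} states that an $L$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has an $L$-Lipschitz extension to $\R^n$. Composing with $\Pi$, every $L$-Lipschitz map from a subset of $X$ to $X$ extends to an $L$-Lipschitz map from $X$ to $X$.

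\subsection{Discrete-Time Deterministic Control Systems}
\begin{definition}
A discrete-time deterministic control system (dt-DCS) is a tuple $\Upsilon=(X,X_0,U,f)$, where:
\begin{itemize}
\item $X\subset\R^n$, $n\ge2$, is a compact convex state set of diameter $D>0$;
\item $X_0\subseteq X$ is a nonempty set of initial states, possibly $X$ itself;
\item $U$ is a finite input set with $m\geq 1$ elements;
\item $f:X\times U\to X$ is an unknown map, and $x(k+1)=f(x(k),\nu(k))$.
\end{itemize}
\end{definition}
A \emph{sample} is one evaluation of $f$ at a chosen pair $(x,\nu)$. Our only prior knowledge of $f$ is the following.

\begin{assumption}\label{Asm}
A constant $L\ge1$ is known such that $f(\cdot,\nu)$ is $L$-Lipschitz for every $\nu\in U$.
\end{assumption}

An \emph{$h$-step map} is a composition of $h$ maps of the form $f(\cdot,\nu)$. For $\lambda\in(0,1)$, we call $\Upsilon$ \emph{$(h,\lambda)$-contractive} if all its $h$-step maps are $\lambda$-Lipschitz. Under Assumption~\ref{Asm}, this holds for some $(h,\lambda)$ exactly when $\Upsilon$ is incrementally exponentially stable, \emph{i.e.,} when the Lipschitz constants of its $k$-step maps decay exponentially in $k$, uniformly in the inputs.

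Let $\Xr\supseteq X_0$ be the set of states reachable from $X_0$, which is also unknown. Let $\mathcal P(r)$ be the largest size of an $r$-separated subset of $\Xr$, and put
\[
\mathcal S(r):=\sum_{i\in\N:\;2^ir\le D}\mathcal P(2^ir).
\]
Both functions are nonincreasing.

\subsection{Symbolic Models}\label{Sec:symbolic}
A symbolic model is a tuple $\hat\Upsilon=(\hat X,U,\hat f)$ with $\hat X\subset X$ finite and $\hat f:\hat X\times U\to\hat X$. The models in~\cite{LF22} have $\hat f=\mathcal Q\circ f$, where $\mathcal Q:X\to\hat X$ moves no point by more than $\delta$. We call these \emph{grid models} with parameter $\delta$.

We quantize only the reachable set. Start with a maximal $\delta$-separated subset $\hat X$ of $X_0$. For each pair $(\hat x,\nu)\in\hat X\times U$ not yet treated, sample $f(\hat x,\nu)$, and add this point to $\hat X$ if its distance from $\hat X$ exceeds $\delta$. The set $\hat X$ remains a $\delta$-separated subset of $\Xr$, so the process stops with $|\hat X|\le\mathcal P(\delta)$. Let $\hat f(\hat x,\nu)$ be a point of $\hat X$ nearest to $f(\hat x,\nu)$. Then
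\begin{equation}\label{Eq:quant}
\|\hat f(\hat x,\nu)-f(\hat x,\nu)\|\le\delta,\qquad\forall\hat x\in\hat X,\ \forall\nu\in U.
\end{equation}
If $X_0=X$, the result is a grid model.

\section{Alternating Bisimulation Functions}

We use the same notion as~\cite{LF22}, which comes from~\cite{SZ19}.

\begin{definition}
A function $\V:X\times\hat X\to[0,\infty)$ is an ABF between $\hat\Upsilon$ and $\Upsilon$, with constants $\sigma>0$, $\gamma\in(0,1)$ and $\rho\ge0$, if for all $x\in X$, $\hat x\in\hat X$ and $\nu\in U$,
\begin{align}
\sigma\|x-\hat x\|^2&\le\V(x,\hat x),\label{Eq:abf1}\\
\V(f(x,\nu),\hat f(\hat x,\nu))&\le\max\{\gamma\V(x,\hat x),\rho\}.\label{Eq:abf2}
\end{align}
\end{definition}

By~\eqref{Eq:abf2}, the relation $\mathscr R=\{(x,\hat x)\mid\V(x,\hat x)\le\rho\}$ is preserved when both systems receive the same input. By~\eqref{Eq:abf1}, related states are within distance $\sqrt{\rho/\sigma}$. Hence $\mathscr R$ is an approximate alternating bisimulation relation with this precision~\cite{SZ19,Tab09}. A large constant function is always an ABF, so a meaningful sample bound must prescribe the precision.

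\begin{definition}
An \emph{$\epsilon$-certificate} for $\Upsilon$ consists of a symbolic model and an ABF, with its constants, such that $\rho/\sigma\le\epsilon^2$ and every $x\in X_0$ is related by $\mathscr R$ to some $\hat x\in\hat X$.
\end{definition}

\begin{problem}
Given $\epsilon\in(0,D]$, use as few samples as possible to produce an $\epsilon$-certificate for $\Upsilon$. The procedure may decline to answer if $\Upsilon$ is not contractive, but the correctness of an answer must rest on Assumption~\ref{Asm} alone.
\end{problem}

\section{Data-Driven Construction of ABF}\label{Sec:construction}

The user selects a block length $h\in\N^+$, a trial contraction factor $\lambda\in(0,1)$ and a slack $\eta\in(0,1/2]$. Put $\Lambda:=L^h$ and
\begin{equation}\label{Eq:B}
\B:=\frac{\Lambda^2-\lambda}{\Lambda(1-\lambda)}=1+\frac{(\Lambda-1)(\Lambda+\lambda)}{\Lambda(1-\lambda)}\ \ge1.
\end{equation}
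The remaining constants are
\begin{equation}\label{Eq:param}
\begin{gathered}
t:=\frac{\Lambda^2-\lambda}{\Lambda^2-\lambda^2},\qquad c:=\sqrt{1-(1-\eta)\B^{-2}},\qquad\tau:=tc,\qquad\Delta:=\frac{t\eta}{\B^{2}},\\
s:=\frac{(1-\lambda)\Delta}{28},\qquad\omega:=\frac{\Lambda^2}{\lambda},\qquad T:=\Big\lceil\frac{\ln(4/\Delta)}{\ln\omega}\Big\rceil,\qquad H:=hT,\\
\mu:=(1-s)^{1/H},\qquad A:=4L^{H+1},\qquad r_0:=\frac{\epsilon}{A},\qquad\delta:=\frac{s\,r_0}{(H+1)L^H}.
\end{gathered}
\end{equation}
Note that $t,c\in(0,1)$ and $s\le1/56$. We build $\hat\Upsilon$ as in Subsection~\ref{Sec:symbolic} with this $\delta$. Let $r_j:=(1+s)^jr_0$ and $\delta_j:=(1+s)^j\delta$ for $j=0,\dots,J$, where $J$ is the last index with $r_J\le D$. For each $j$, fix a maximal $\delta_j$-separated subset $\hat X_j$ of $\hat X$. We also fix a set of directions, independent of the system, which is given by a standard covering argument.

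\begin{lemma}\label{Lem:directions}
There is a set $\mathcal E$ of at most $3n^2\ln(3/s)\,e^{\eta n}\B^n$ unit vectors with the following property. Every unit vector is within distance $s$ of a unit vector $w$ such that $\langle w,v\rangle\ge c$ for some $v\in\mathcal E$.
\end{lemma}

We run one \emph{probe} for each scale $j\le J$, center $p\in\hat X_j$, direction $v\in\mathcal E$ and input word $(\nu(0),\dots,\nu(H-1))\in U^H$. Let $F_k$ be the $h$-step map driven by $\nu(hk),\dots,\nu(hk+h-1)$. The probe uses $2H$ samples to compute, for $k=0,\dots,T-1$,
\begin{equation}\label{Eq:probe}
\begin{aligned}
p_0&=p,& p_{k+1}&=F_k(p_k),\\
y_0&=\Pi(p+\tau r_jv),\quad& y_{k+1}&=\Pi\Big(p_{k+1}+\frac{F_k(y_k)-p_{k+1}}{\lambda}\Big).
\end{aligned}
\end{equation}
In words, the gap between the two trajectories is stretched by $1/\lambda$ after each block. The data \emph{pass the test} if every probe satisfies
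\begin{equation}\label{Eq:test}
\|F_k(y_k)-F_k(p_k)\|\le\lambda\tau r_j,\qquad k=0,\dots,T-1.
\end{equation}

We now define the candidate ABF. Let $\mathcal D$ be the set of all sampled triples $(y,\nu,f(y,\nu))$, including those used to build $\hat\Upsilon$, and put
\[
\Phi(x,\nu):=\big\{z\in X\;\big|\;\|z-y^+\|\le L\|x-y\|+\delta\ \text{ whenever }(y,\nu,y^+)\in\mathcal D\big\}.
\]
Under Assumption~\ref{Asm}, this set contains every point of $X$ within distance $\delta$ of $f(x,\nu)$. A \emph{run} from $(x,\hat x)\in X\times\hat X$ consists of an input sequence and two state sequences with $x(0)=x$, $\hat x(0)=\hat x$ and
\[
x(k+1)\in\Phi(x(k),\nu(k)),\qquad\hat x(k+1)=\hat f(\hat x(k),\nu(k)).
\]
Its error is $e(k):=\|x(k)-\hat x(k)\|$. Taking the supremum over all runs from $(x,\hat x)$ and all $k\in\N$, define
\begin{equation}\label{Eq:V}
\V(x,\hat x):=\sup\Big(\{\epsilon^2\}\cup\big\{\mu^{-2k}e(k)^2\;\big|\;e(k)>\epsilon\big\}\Big).
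\end{equation}
This function depends on $f$ only through the data.

\section{Data-Driven Guarantee for ABF}

The following theorem is our main result.

\begin{theorem}\label{Thm:main}
Let $\Upsilon$ be a dt-DCS satisfying Assumption~\ref{Asm}. Carry out the construction of Section~\ref{Sec:construction} with any $\epsilon\in(0,D]$, $h\in\N^+$, $\lambda\in(0,1)$ and $\eta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If the data pass the test, then $\hat\Upsilon$ and $\V$ form an $\epsilon$-certificate with $\sigma=1$, $\gamma=\mu^2$ and $\rho=\epsilon^2$. Moreover,
\begin{equation}\label{Eq:upper}
\V(x,\hat x)\le\max\{A^2\|x-\hat x\|^2,\epsilon^2\}.
\end{equation}
The same data then give, for every grid model with parameter at most $\delta$, an ABF that forms a $2\epsilon$-certificate with that model.
\item[(b)] The data pass the test if $\Upsilon$ is $(h,\lambda)$-contractive. More generally, they pass it if every $h$-step map $F$ satisfies
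\begin{equation}\label{Eq:weak}
\|F(y)-F(p)\|\le\lambda\max\{\|y-p\|,\delta\},\qquad\forall y\in X,\ \forall p\in\Xr.
\end{equation}
\item[(c)] There is a constant $C\geq1$, depending only on $L,h,\lambda,m$, such that the total number of samples, including those used for $\hat\Upsilon$, satisfies
\begin{equation}\label{Eq:N}
\mathcal N\le n^2\,\eta^{-C}e^{\eta n}\,\B^n\,\mathcal S\big(\eta^2\epsilon/C\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
We do not claim that $\V$ is cheap to evaluate, but controller refinement does not require evaluating it. By~\eqref{Eq:upper}, any pair with $\|x-\hat x\|\le r_0$ is related. One starts $\hat\Upsilon$ at the abstract state nearest to $x(0)\in X_0$ and applies the same inputs to both systems. If $(h,\lambda)$ is not known, one can try $\lambda=1/2$ and $h=1,2,\dots$ in turn. On an incrementally exponentially stable system, the number of attempts is bounded independently of $\epsilon$.
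\end{remark}

\begin{remark}
Condition~\eqref{Eq:weak} covers systems with a quadratically bounded ABF, at a loss in precision. Suppose a grid model with parameter $\delta'$ has an ABF with constants $\sigma',\gamma',\rho'$ and precision $\epsilon'=\sqrt{\rho'/\sigma'}$, bounded above by $\bar\sigma\|x-\hat x\|^2+\rho'$. Choose $h$ with $(\gamma')^h\bar\sigma/\sigma'\le1/16$. Comparing the trajectories from $y$ and $p$ with the abstract trajectory from $\mathcal Q(p)$ gives $\|F(y)-F(p)\|\le\frac14(\|y-p\|+2\delta')+2\epsilon'$. Hence~\eqref{Eq:weak} holds with $\lambda=1/2$ once $\delta\ge2\delta'+8\epsilon'$, that is, once $\epsilon$ exceeds a multiple of $\epsilon'+\delta'$ that depends only on $L,h,\eta$.
\end{remark}

Algorithm~\ref{Alg} lists the steps of the construction.

\begin{algorithm}[h]
\caption{Construction of an $\epsilon$-certificate from rescaled trajectories}\label{Alg}
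\begin{algorithmic}[1]
\STATE Choose $\epsilon,h,\lambda,\eta$ and compute the constants in~\eqref{Eq:param}
\STATE Build $\hat\Upsilon$ as in Subsection~\ref{Sec:symbolic} and select $\hat X_0,\dots,\hat X_J$ and $\mathcal E$
\STATE Run all probes~\eqref{Eq:probe}
\STATE If~\eqref{Eq:test} always holds, return $\hat\Upsilon$ and $\V$ from~\eqref{Eq:V}; otherwise report that $\Upsilon$ is not $(h,\lambda)$-contractive
\end{algorithmic}
\end{algorithm}

The next lemma makes~\eqref{Eq:N} explicit.

\begin{lemma}\label{Lem:entropy}
For $r\in(0,D]$, one has $\mathcal S(r)\le2(3D/r)^n$. If $\Upsilon$ is $(h,\lambda)$-contractive, $X_0$ is finite and $m\ge2$, then also
\[
\mathcal S(r)\le\frac{2m^h|X_0|}{1-2^{-d}}\Big(\frac Dr\Big)^{d},\qquad d:=\frac{h\ln m}{\ln(1/\lambda)}.
\]
\end{lemma}

Take $\eta=1/2$ in the general case, and $\eta=1/n$ under the additional hypotheses of the lemma. After enlarging $C$, we obtain, respectively,
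\begin{equation}\label{Eq:explicit}
\mathcal N\le(CD/\epsilon)^n\qquad\text{and}\qquad\mathcal N\le|X_0|\,n^C\,\B^n\,(D/\epsilon)^d.
\end{equation}

\begin{remark}\label{Rem:compare}
Theorem~5.1 of~\cite{LF22} requires the sampled constraints to hold with a margin $\varepsilon$, and its sample size satisfies $(1-(\varepsilon/\mathcal I)^n)^{\mathcal N}\le\beta$. Here $\mathcal I$ is a Lipschitz constant of the constraints, and the formulas given there for quadratic templates yield $\mathcal I\ge4D\sigma$. If $X_0=X$, each sampled state is related to some $\hat x$, so the margin in~\eqref{Eq:abf1} is at most $\rho\le\sigma\epsilon^2$. That theorem therefore asks for $\mathcal N\ge(1-\beta)(4D/\epsilon^2)^n$. The first bound in~\eqref{Eq:explicit} halves this exponent of $1/\epsilon$, and the second makes it independent of $n$.
\end{remark}

We next show that these bounds cannot be improved much, even if errors are allowed. Fix $\beta\in[0,1/2)$ and $X,X_0,U,L,\epsilon$. A \emph{procedure} takes samples, possibly adaptively and at random, and then either returns an answer or declines. It is \emph{reliable} if, for every $f$ satisfying Assumption~\ref{Asm}, the probability of returning an answer that is not an $\epsilon$-certificate is at most $\beta$. It \emph{certifies $f$ with $\mathcal N$ samples} if, with probability at least $1-\beta$, it returns an $\epsilon$-certificate for $f$ after at most $\mathcal N$ samples. Algorithm~\ref{Alg} is reliable even for $\beta=0$.

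\begin{theorem}\label{Thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\epsilon\le D/6$, and let each $f(\cdot,\nu)$ be $L'$-Lipschitz with $L'<L$. If a reliable procedure certifies $f$ with $\mathcal N$ samples, then
\[
\mathcal N\ge(1-2\beta)\,m\,\mathcal P\Big(\frac{10L\epsilon}{L-L'}\Big).
\]
\item[(b)] Let $X=\mathbb B(0,1)$, $X_0=\{0\}$, $m\ge2$, $0<\lambda<1\le L$ and $\epsilon\le1/6$. Let $\mathcal N^*$ be the least $\mathcal N$ such that some reliable procedure certifies every $(1,\lambda)$-contractive system with $\mathcal N$ samples. There are $C$ and $n_0$, depending only on $L,\lambda,m$, such that for $n\ge n_0$,
\[
\frac{1-2\beta}{Cn}\,\B^n\epsilon^{-d}\le\mathcal N^*\le n^C\,\B^n\epsilon^{-d},\qquad\B=\frac{L^2-\lambda}{L(1-\lambda)},\quad d=\frac{\ln m}{\ln(1/\lambda)}.
\]
\item[(c)] In the setting of (b), suppose a reliable procedure chooses its sampling locations independently of the observed successors. If it certifies every constant map $f$ with $\mathcal N$ samples, then $\mathcal N\ge(1-2\beta)(5\epsilon)^{-n}$.
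\end{enumerate}
\end{theorem}

\begin{corollary}\label{Cor:instance}
Let $\Upsilon$ be $(h,\lambda)$-contractive and satisfy the hypotheses of Theorem~\ref{Thm:lower}(a). If some reliable procedure, even one designed for this system, certifies it with $\mathcal N$ samples, then Algorithm~\ref{Alg} with $\eta=1/2$ does so with at most $C'\ln(D/\epsilon)\,\mathcal N$ samples. The constant $C'$ depends only on $n,L,L',h,\lambda,m,\beta$.
\end{corollary}

\section{Case Studies}

Both examples are analytical. The constants in~\eqref{Eq:param} are not optimized, so we compare rates and claim no savings at coarse precision.

{\bf DC Motor.} With the parameters used in~\cite{LF22}, the motor has $X=[-0.5,0.5]^2$, a finite input set in $[-0.3,0.3]^2$, and
\[
f(x,\nu)=\begin{bmatrix}0&-0.01\\0.01&0.1\end{bmatrix}x+0.007\,\nu.
\]
It is $(1,0.11)$-contractive. Suppose that only the bound $L=1$ is known and that $X_0=X$. By Theorem~\ref{Thm:main} and~\eqref{Eq:explicit}, $O(\epsilon^{-2})$ samples give an $\epsilon$-certificate with certainty. This order is optimal by Theorem~\ref{Thm:lower}(a). The sample size in Remark~\ref{Rem:compare} is at least of order $\epsilon^{-4}$.

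{\bf Monotone Nonlinear Network.} On $X=\mathbb B(0,1)$ with $X_0=\{0\}$, consider
\[
x(k+1)=\Pi\big((\mathrm{id}+G)^{-1}(x(k)+b\,\nu(k))\big),\qquad\nu(k)\in\{0,1\}.
\]
The vector $b$ and the continuous map $G:\R^n\to\R^n$ are unknown, and no interconnection structure is given. We know only that $\langle G(x)-G(y),x-y\rangle\ge0$, as for a network of incrementally passive resistors. The resolvent $(\mathrm{id}+G)^{-1}$ is then $1$-Lipschitz, so $L=\B=1$. Suppose that in fact $\langle G(x)-G(y),x-y\rangle\ge\|x-y\|^2$, although this is not known to us. Then the system is $(1,1/2)$-contractive and $d=1$. By~\eqref{Eq:explicit}, Algorithm~\ref{Alg} returns an $\epsilon$-certificate after at most $n^C/\epsilon$ samples, for an absolute constant $C$.

\section{Conclusion}

We constructed symbolic models and ABFs for unknown Lipschitz systems on convex state sets from noise-free, adaptively chosen samples, with no probability of error. For one-step contractions of the unit ball started at the origin, the number of samples is minimax optimal in high dimension up to factors polynomial in $n$. The optimal exponential base for $h>1$ and $L>1$, the exact polynomial factor, and the case of noisy measurements are not settled here.

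\section{Appendix}

{\bf Proof of Lemma~\ref{Lem:directions}.} Let $W$ be a maximal $s$-separated subset of the unit sphere. Comparing volumes gives $|W|\le(1+2/s)^n<(3/s)^n$. Let $\varpi_n$ be the volume of the unit ball of $\R^n$, so that $\varpi_n\le2\varpi_{n-1}$. For a unit vector $w$, the cap $\{v\mid\|v\|=1,\ \langle w,v\rangle\ge c\}$ projects orthogonally onto an $(n-1)$-dimensional ball of radius $\sqrt{1-c^2}$. Its normalized area is therefore at least
\[
\frac{\varpi_{n-1}(1-c^2)^{(n-1)/2}}{n\varpi_n}\ge\frac{(1-\eta)^{n/2}}{2n\B^n}\ge\frac{e^{-\eta n}}{2n\B^n}=:\pi_0,
\]
where we used $1-\eta\ge e^{-2\eta}$. Draw $M=\lceil n\ln(3/s)/\pi_0\rceil$ independent uniform unit vectors. The probability that they all miss the cap of some $w\in W$ is at most $|W|e^{-\pi_0M}<1$. Hence some outcome has the required property, and $M\le3n^2\ln(3/s)e^{\eta n}\B^n$. $\hfill\blacksquare$

\medskip
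The proof of Theorem~\ref{Thm:main} rests on the following lemma.

\begin{lemma}\label{Lem:decrease}
Let Assumption~\ref{Asm} hold and let the data pass the test. Every run with $e(0)\ge r_0$ satisfies $e(hk)\le(1-s)e(0)$ for some $k\in\{1,\dots,T\}$.
\end{lemma}

{\bf Proof of Lemma~\ref{Lem:decrease}.} Write $x_k:=x(hk)$ and $\hat x_k:=\hat x(hk)$.

\emph{Step 1: choice of a probe.} Since $r_0\le e(0)\le D$, there is $j\le J$ such that $r:=r_j$ satisfies $r\le e(0)<(1+s)r$. Choose $p\in\hat X_j$ with $\|p-\hat x_0\|\le\delta_j$. Apply Lemma~\ref{Lem:directions} to the unit vector $(x_0-\hat x_0)/e(0)$ to obtain $w$ and $v$. Consider the probe with these $j,p,v$ and the first $H$ inputs of the run. By~\eqref{Eq:param}, $(H+1)L^H\delta_j=sr$.

By Assumption~\ref{Asm} and~\eqref{Eq:quant}, each time step multiplies the distance between the abstract trajectory and the trajectory from $p$ by at most $L$ and adds at most $\delta$. Thus
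\begin{equation}\label{Eq:center}
\|\hat x_k-p_k\|\le L^H(\delta_j+H\delta)\le sr,\qquad0\le k\le T.
\end{equation}
The $h$ transitions leading from $y_k$ to $F_k(y_k)$ belong to $\mathcal D$. Applying the definition of $\Phi$ to each of them, and using $hL^h\delta\le sr$, gives
\begin{equation}\label{Eq:follow}
\|x_{k+1}-F_k(y_k)\|\le\Lambda\|x_k-y_k\|+sr,\qquad0\le k<T.
\end{equation}

\emph{Step 2: the initial distance to the probe.} Put
\[
q_k:=\frac{\|x_k-y_k\|^2}{r^2},\qquad\bar q:=\frac{(1-\lambda)(1-\lambda\tau^2)}{\Lambda^2-\lambda}.
\]
Since $\Lambda^2(1-\lambda)\le\Lambda^2-\lambda$, we have $\bar q\le\Lambda^2\bar q\le1$. The identity
\[
(\Lambda^2-\lambda)^2-\Lambda^2(1-\lambda)^2=(\Lambda^2-1)(\Lambda^2-\lambda^2)
\]
gives $(\Lambda^2-1)/(\Lambda^2-\lambda)=t(1-\B^{-2})$. With $\tau=tc$, it follows that
\[
\bar q-(1+\tau^2-2\tau c)=2\tau c-\frac{\tau^2}{t}-\frac{\Lambda^2-1}{\Lambda^2-\lambda}=t\,(c^2-1+\B^{-2})=\Delta.
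\]
Hence $\|w-\tau v\|^2\le\bar q-\Delta\le1$. Moreover,
\[
\|x_0-p-rw\|\le\|\hat x_0-p\|+(e(0)-r)+sr\le3sr.
\]
As $x_0\in X$ and $\Pi$ is $1$-Lipschitz, $\|x_0-y_0\|\le\|x_0-p-\tau rv\|$. Therefore
\begin{equation}\label{Eq:q0}
q_0\le\big(\sqrt{\bar q-\Delta}+3s\big)^2\le\bar q-\Delta+7s\le\bar q-\Delta/2.
\end{equation}

\emph{Step 3: the recursion.} Suppose the conclusion fails. Then $e(hk)>(1-s)r$ for $1\le k\le T$, and~\eqref{Eq:center} gives
\begin{equation}\label{Eq:outside}
\|x_k-p_k\|^2\ge(1-2s)^2r^2\ge(1-4s)r^2,\qquad1\le k\le T.
\end{equation}
For all $a,b\in\R^n$, expanding the squares shows that
\[
\lambda\|a-b\|^2=\|a-\lambda b\|^2-(1-\lambda)\|a\|^2+\lambda(1-\lambda)\|b\|^2.
\]
For $k<T$, take $a=x_{k+1}-p_{k+1}$ and $b=(F_k(y_k)-p_{k+1})/\lambda$. Then $a-\lambda b=x_{k+1}-F_k(y_k)$, and $\|b\|\le\tau r$ by~\eqref{Eq:test}. Also $\|x_{k+1}-y_{k+1}\|\le\|a-b\|$, since $y_{k+1}=\Pi(p_{k+1}+b)$ and $x_{k+1}\in X$. If $q_k\le\bar q$, then $\Lambda\sqrt{q_k}\le1$, and~\eqref{Eq:follow} and~\eqref{Eq:outside} yield
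\begin{align*}
\lambda q_{k+1}&\le(\Lambda\sqrt{q_k}+s)^2-(1-\lambda)(1-4s)+\lambda(1-\lambda)\tau^2\\
&\le\Lambda^2q_k-(\Lambda^2-\lambda)\bar q+7s\\
&\le\Lambda^2q_k-(\Lambda^2-\lambda)(\bar q-\Delta/4).
\end{align*}
The last line uses $7s=(1-\lambda)\Delta/4$ and $\Lambda\geq1$. With $q':=\bar q-\Delta/4<1$, this reads
\[
q_{k+1}-q'\le\omega\,(q_k-q').
\]
By~\eqref{Eq:q0}, $q_0-q'\le-\Delta/4$. Induction gives $q_k\le q'-\omega^k\Delta/4\le\bar q$ for all $k\le T$. Since $\omega^T\Delta/4\ge1$, we obtain $q_T<0$, which is impossible. $\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm:main}.} (a) Consider any run. Every pair in $\hat X\times U$ was sampled, so the definition of $\Phi$ and~\eqref{Eq:quant} give $e(k+1)\le Le(k)+2\delta$. Since $HL^H\delta\le sr_0$,
\begin{equation}\label{Eq:growth}
e(k+i)\le L^He(k)+2sr_0\le2L^H\max\{e(k),r_0\},\qquad0\le i\le H.
\end{equation}
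Define times $0=k_0<k_1<\cdots$ as follows. If $e(k_i)\ge r_0$, apply Lemma~\ref{Lem:decrease} to the tail of the run. It gives $k_{i+1}\le k_i+H$ with
\[
e(k_{i+1})\le(1-s)e(k_i)\le\mu^{k_{i+1}-k_i}e(k_i).
\]
Otherwise let $k_{i+1}=k_i+1$, so that $e(k_{i+1})\le Lr_0+2\delta\le2Lr_0$. By induction, $e(k_i)\le\max\{\mu^{k_i}e(0),2Lr_0\}$. For $k_i\le k<k_{i+1}$, we have $\mu^{k_i}\le\mu^k/(1-s)\le2\mu^k$. Together with~\eqref{Eq:growth} and $4L^{H+1}r_0=\epsilon$, this gives
\[
e(k)\le\max\{A\mu^ke(0),\epsilon\},\qquad\forall k\in\N.
\]
Thus $e(k)>\epsilon$ implies $\mu^{-2k}e(k)^2\le A^2e(0)^2$. This proves~\eqref{Eq:upper}, and in particular $\V$ is finite.

Taking $k=0$ in~\eqref{Eq:V} shows that $\V(x,\hat x)\ge\|x-\hat x\|^2$. If $z\in\Phi(x,\nu)$, every run from $(z,\hat f(\hat x,\nu))$ is the tail, from time one, of a run from $(x,\hat x)$. Hence
\begin{equation}\label{Eq:robust}
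\V(z,\hat f(\hat x,\nu))\le\max\{\mu^2\V(x,\hat x),\epsilon^2\},\qquad\forall z\in\Phi(x,\nu).
\end{equation}
Choosing $z=f(x,\nu)$ gives~\eqref{Eq:abf2}. Each $x\in X_0$ is within distance $\delta\le r_0$ of some $\hat x\in\hat X$, and then $\V(x,\hat x)\le\epsilon^2$ by~\eqref{Eq:upper}. So $\hat\Upsilon$ and $\V$ form an $\epsilon$-certificate.

Now let $(X',U,\mathcal Q\circ f)$ be a grid model with parameter at most $\delta$, and define on $X\times X'$
\[
\V'(x,x'):=\min_{\hat x\in\hat X}\max\{\V(x,\hat x),\V(x',\hat x)\}.
\]
The triangle inequality gives $\frac14\|x-x'\|^2\le\V'(x,x')$. We have $f(x,\nu)\in\Phi(x,\nu)$ and $\mathcal Q(f(x',\nu))\in\Phi(x',\nu)$. Applying~\eqref{Eq:robust} to both, with a minimizing $\hat x$, proves~\eqref{Eq:abf2} for $\V'$ with $\gamma=\mu^2$ and $\rho=\epsilon^2$. For $x\in X_0$, both $x$ and $\mathcal Q(x)$ are within distance $2\delta\le r_0$ of a common point of $\hat X$, so $\V'(x,\mathcal Q(x))\le\epsilon^2$. This is a $2\epsilon$-certificate.

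(b) Since $c^2\ge\eta$, we have $s\le t\eta\le\tau$, and so $\delta\le\tau r_j$ for all $j$. In every probe, $p_k\in\Xr$ and $\|y_0-p_0\|\le\tau r_j$. If $\|y_k-p_k\|\le\tau r_j$, then~\eqref{Eq:weak} gives~\eqref{Eq:test} at step $k$. Since $\Pi$ is $1$-Lipschitz and fixes $p_{k+1}$, it follows that $\|y_{k+1}-p_{k+1}\|\le\tau r_j$. The claim follows by induction.

(c) Building $\hat\Upsilon$ takes at most $m\mathcal P(\delta)$ samples, and $|\hat X_j|\le\mathcal P(\delta_j)$. All $\delta_j$ are at most $D$. Each interval $[2^i\delta,2^{i+1}\delta)$ contains at most $1+1/s$ of them, because $(1+s)^{1/s}\ge2$. Hence
\[
\mathcal N\le m\mathcal P(\delta)+2Hm^H|\mathcal E|\sum_{j=0}^J\mathcal P(\delta_j)\le3Hm^H(1+1/s)\,|\mathcal E|\,\mathcal S(\delta).
\]
In the rest of the proof, constants depend only on $L,h,\lambda,m$. Both $\Delta$ and $s$ are constant multiples of $\eta\le1/2$, so $H=O(\ln(1/\eta))$. Consequently $9Hm^H(1+1/s)\ln(3/s)\le\eta^{-C}$ for a suitable $C$. Furthermore, $L^{2H}=\omega^T\lambda^T\le4\omega\lambda^T/\Delta$, and $(hT+1)\lambda^T$ is bounded uniformly in $T$. After enlarging $C$,
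\[
\delta=\frac{s\,\epsilon}{4L(H+1)L^{2H}}\ge\frac{\eta^2\epsilon}{C}.
\]
Lemma~\ref{Lem:directions} and the monotonicity of $\mathcal S$ now give~\eqref{Eq:N}. $\hfill\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{Lem:entropy}.} Comparing volumes gives $\mathcal P(r)\le(1+2D/r)^n\le(3D/r)^n$ for $r\le D$. Summing a geometric series proves the first claim.

For the second, let $i=\lceil\ln(D/r)/\ln(1/\lambda)\rceil$. Two states reached in at least $hi$ steps, with the same last $hi$ inputs, are within distance $\lambda^iD\le r$. At most $|X_0|m^{hi}$ states are reached in fewer than $hi$ steps. Thus $\mathcal P(r)\le2|X_0|m^{hi}\le2m^h|X_0|(D/r)^d$, and we sum a geometric series again. $\hfill\blacksquare$

\medskip
For the lower bounds, call $(g,Z)$ an \emph{alternative} to $f$ if the following conditions hold:
\begin{itemize}
\item $g:X\times U\to X$ satisfies Assumption~\ref{Asm};
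\item $g=f$ outside the set $Z\subseteq X\times U$;
\item for some initial state in $X_0$ and some input sequence, the trajectories of $f$ and $g$ are more than $2\epsilon$ apart at some time.
\end{itemize}

\begin{lemma}\label{Lem:hit}
Suppose a reliable procedure certifies $f$ with $\mathcal N$ samples, and let $(g,Z)$ be an alternative to $f$. When the procedure is run on $f$, one of its first $\mathcal N$ samples lies in $Z$ with probability at least $1-2\beta$. Consequently, if a random alternative satisfies $\PP\{(y,\nu)\in Z\}\le\pi_1$ for every fixed $(y,\nu)$, then $\mathcal N\ge(1-2\beta)/\pi_1$.
\end{lemma}

{\bf Proof of Lemma~\ref{Lem:hit}.} No answer is an $\epsilon$-certificate for both $f$ and $g$, since both trajectories would stay within distance $\epsilon$ of one abstract trajectory. Run the procedure on $f$ and on $g$ with the same random choices. Suppose that on $f$ it returns an $\epsilon$-certificate within $\mathcal N$ samples, none of which lies in $Z$. Then on $g$ it returns the same answer, which is wrong. By reliability, this event has probability at most $\beta$, and the first claim follows. The second follows by averaging over an independent random alternative and taking a union bound over the samples. $\hfill\blacksquare$

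\medskip
{\bf Proof of Theorem~\ref{Thm:lower}.} (a) Put $\varrho:=5L\epsilon/(L-L')$, and fix $p\in\Xr$ and $\nu\in U$. Some point of $X$ is at distance at least $D/2\ge3\epsilon$ from $f(p,\nu)$. By convexity, there is $z\in X$ with $\|z-f(p,\nu)\|=3\epsilon$. Let $Z:=(X\cap\mathbb B(p,\varrho))\times\{\nu\}$. Set $g=f$ outside $Z$, and $g(x,\nu)=z$ for $x\in X\cap\mathbb B(p,2\epsilon)$. For such $x$, and for $y\in X$ with $\|y-p\|>\varrho$,
\[
\|z-f(y,\nu)\|\le3\epsilon+L'\|y-p\|\le L(\|y-p\|-2\epsilon)\le L\|y-x\|.
\]
By Kirszbraun's theorem, $g$ extends to a map satisfying Assumption~\ref{Asm}.

Apply an input word that steers $f$ from a state of $X_0$ to $p$, followed by $\nu$. When the trajectory of $f$ reaches $p$, either that of $g$ is more than $2\epsilon$ away, or it moves next to $z$. In both cases $(g,Z)$ is an alternative. Now choose $\nu$ uniformly in $U$, and $p$ uniformly in a largest $2\varrho$-separated subset of $\Xr$. The $m\mathcal P(2\varrho)$ possible sets $Z$ are disjoint, and Lemma~\ref{Lem:hit} gives the claim.

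(b) The upper bound follows from Theorem~\ref{Thm:main} and~\eqref{Eq:explicit} with $h=1$. We prove the lower bound. Below, $C$ denotes constants depending only on $L,\lambda,m$.

\emph{Step 1: a hard system.} Identify $U$ with $\{1,\dots,m\}$. Fix $n_1\in\N^+$ with $\lambda^{n_1}\le1/(2m+1)$, and assume $n\ge n_1+2$. Let $R$ be the orthogonal matrix that cyclically permutes the first $n_1$ coordinates and fixes the others. Let $E$ be the span of the first $n_1$ coordinate vectors $\mathbf e_1,\dots,\mathbf e_{n_1}$. Define
\[
f(x,\nu):=\lambda Rx+\alpha\nu\,\mathbf e_1,\qquad\alpha:=\frac{1-\lambda}{2m}.
\]
This system maps $X$ into itself and is $(1,\lambda)$-contractive. Its state at time $k$ is
\[
p_k=\alpha\sum_{j\ge0}\lambda^ju_jR^j\mathbf e_1\ \in E\cap\mathbb B(0,1/2),
\]
with digits $u_j=\nu(k-1-j)$ for $j<k$ and $u_j=0$ otherwise. Suppose the digit sequences of two reachable states first differ at index $j$. Then their coordinates along $R^j\mathbf e_1$ differ by at least
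\begin{equation}\label{Eq:sep}
\alpha\lambda^j\Big(1-\frac{m\lambda^{n_1}}{1-\lambda^{n_1}}\Big)\ge\frac{\alpha\lambda^j}{2}.
\end{equation}
Let the inputs be independent and uniform. Given $r>0$, let $i\in\N$ be least with $\alpha\lambda^i\le4r$. By~\eqref{Eq:sep}, all reachable states in a ball of radius $r$ share their first $i$ digits. Since $m^{-i}=\lambda^{id}$,
\begin{equation}\label{Eq:ball}
\PP\{\|p_k-y\|\le r\}\le m^{-\min\{i,k\}}\le m^{-k}+(4r/\alpha)^d,\qquad\forall y\in\R^n.
\end{equation}
The set $\Xr$ is covered by $\mathcal P(r)$ balls of radius $r$. Letting $k\to\infty$ in~\eqref{Eq:ball} therefore gives $\mathcal P(r)\ge(\alpha/(4r))^d$. If $L=1$, then $\B=1$, and part (a) with $L'=\lambda$ proves the claim. From now on, let $L>1$, and let $n$ be so large that $\kappa:=1+1/n<L$.

\emph{Step 2: a slowly escaping alternative.} Let $v$ be a uniform unit vector in $E^\perp$, independent of the inputs. For positive integers $l<K$, put
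\[
\zeta_k:=\begin{cases}0,&0\le k\le l,\\3\epsilon\,\kappa^{k-K},&l<k\le K,\end{cases}\qquad x_k:=p_k+\zeta_kv.
\]
Then $x_0=0$, and $x_k\in X$ because $\epsilon\le1/6$. Choose first $l$ and then $K$ so large that
\begin{equation}\label{Eq:lK}
m^{-l}+\zeta_{l+1}^d\le\B^{-n}\epsilon^d,\qquad\zeta_{l+1}^2\le(L^2-\lambda^2)(\alpha\lambda^l/2)^2.
\end{equation}
For $j<k<K$ with $\nu(j)=\nu(k)$, orthogonality gives
\begin{align*}
\|x_{k+1}-x_{j+1}\|^2&=\lambda^2\|p_k-p_j\|^2+(\zeta_{k+1}-\zeta_{j+1})^2,\\
\|x_k-x_j\|^2&=\|p_k-p_j\|^2+(\zeta_k-\zeta_j)^2.
\end{align*}
If $k\ne l$, then $\zeta_{k+1}=\kappa\zeta_k$ and $\zeta_{j+1}\ge\kappa\zeta_j$, so $0\le\zeta_{k+1}-\zeta_{j+1}\le\kappa(\zeta_k-\zeta_j)$. If $k=l$, the digits of $p_l$ and $p_j$ differ at index $j<l$, so~\eqref{Eq:sep} and~\eqref{Eq:lK} give $\zeta_{l+1}^2\le(L^2-\lambda^2)\|p_l-p_j\|^2$. In both cases,
\begin{equation}\label{Eq:compatible}
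\|x_{k+1}-x_{j+1}\|\le L\|x_k-x_j\|.
\end{equation}
Define
\[
Z_k:=\big\{y\in X\;\big|\;\|x_{k+1}-f(y,\nu(k))\|>L\|x_k-y\|\big\},\qquad Z:=\bigcup_{k<K}Z_k\times\{\nu(k)\}.
\]
Set $g=f$ outside $Z$, and $g(x_k,\nu(k))=x_{k+1}$ for $k<K$. By~\eqref{Eq:compatible} and the definition of $Z$, any two prescribed values with the same input satisfy the $L$-Lipschitz inequality. In particular, the prescriptions agree where they overlap. Extend $g$ by Kirszbraun's theorem. Its trajectory is $x_0,\dots,x_K$, and $\|x_K-p_K\|=3\epsilon$. So $(g,Z)$ is an alternative.

\emph{Step 3: the chance of detection.} Fix $y\in X$ and put $\xi:=y-p_k$. Since $R$ is orthogonal and $Rv=v$, the event $y\in Z_k$ is
\begin{equation}\label{Eq:Zk}
\|\zeta_{k+1}v-\lambda\xi\|>L\|\zeta_kv-\xi\|.
\end{equation}
By the triangle inequality, it implies
\begin{equation}\label{Eq:near}
\|y-p_k\|<\frac{1+L}{L-\lambda}\,\zeta_{k+1}.
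\end{equation}
Hence $Z_k$ is empty for $k<l$, and $\PP\{y\in Z_l\}\le C\B^{-n}\epsilon^d$ by~\eqref{Eq:ball} and~\eqref{Eq:lK}. For $k>l$, we have $\zeta_{k+1}=\kappa\zeta_k>0$, and squaring~\eqref{Eq:Zk} gives
\begin{align*}
2(L^2-\kappa\lambda)\zeta_k\langle v,\xi\rangle&>(L^2-\kappa^2)\zeta_k^2+(L^2-\lambda^2)\|\xi\|^2\\
&\ge2\zeta_k\|\xi\|\sqrt{(L^2-\kappa^2)(L^2-\lambda^2)}.
\end{align*}
Define $\theta\in(0,\pi/2)$ by
\[
\cos\theta=\frac{\sqrt{(L^2-\kappa^2)(L^2-\lambda^2)}}{L^2-\kappa\lambda},\qquad\text{so that}\qquad\sin\theta=\frac{L(\kappa-\lambda)}{L^2-\kappa\lambda}\le\frac{1+C/n}{\B}.
\]
The component $y^\perp$ of $y$ in $E^\perp$ equals that of $\xi$. Thus $y\in Z_k$ implies
\begin{equation}\label{Eq:cap}
\langle v,y^\perp\rangle>\|y^\perp\|\cos\theta.
\end{equation}
This is impossible if $y^\perp=0$. Otherwise it places $v$ in a cap of angle $\theta$ on the unit sphere of $E^\perp$. Write $n':=n-n_1$. The substitution $\sin\phi=\sin\theta\sin\psi$, for which $d\phi\le\sin\theta\,d\psi$, shows that this cap has normalized area
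\[
\frac{\int_0^\theta\sin^{n'-2}\phi\,d\phi}{\int_0^\pi\sin^{n'-2}\psi\,d\psi}\le\sin^{n'-1}\theta\le C\B^{-n}.
\]
The event~\eqref{Eq:near} depends only on the inputs, and the event~\eqref{Eq:cap} only on $v$. By independence and~\eqref{Eq:ball},
\[
\PP\{y\in Z_k\}\le C\B^{-n}\big(m^{-k}+\zeta_{k+1}^d\big),\qquad l<k<K.
\]
Now $\sum_{k>l}m^{-k}\le m^{-l}\le\epsilon^d$, and $\sum_{k\le K}\zeta_k^d\le(3\epsilon)^d/(1-\kappa^{-d})\le Cn\epsilon^d$. Summing over $k$ gives $\PP\{(y,\nu)\in Z\}\le Cn\B^{-n}\epsilon^d$ for every $(y,\nu)$. Lemma~\ref{Lem:hit} proves the lower bound.

(c) For $p\in X$, let $f\equiv p$, so that $p\in\Xr$. The construction in (a), with $L'=0$, gives an alternative with $Z\subseteq\mathbb B(p,5\epsilon)\times U$. By Lemma~\ref{Lem:hit}, one of the first $\mathcal N$ sampling locations lies in $\mathbb B(p,5\epsilon)$ with probability at least $1-2\beta$. The law of these locations does not depend on $p$. Averaging over $p$ uniform in the unit ball gives $1-2\beta\le\mathcal N(5\epsilon)^n$. $\hfill\blacksquare$

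\medskip
{\bf Proof of Corollary~\ref{Cor:instance}.} Algorithm~\ref{Alg} succeeds by Theorem~\ref{Thm:main}(a) and (b). For $r\le D$, monotonicity gives $\mathcal S(r)\le(1+\log_2(D/r))\mathcal P(r)$. For $r'\ge r$, covering $\Xr$ by $\mathcal P(r')$ balls of radius $r'$ and comparing volumes gives $\mathcal P(r)\le(1+2r'/r)^n\mathcal P(r')$. Apply these bounds in~\eqref{Eq:N} with $r=\epsilon/(4C)$ and $r'=10L\epsilon/(L-L')$, and use Theorem~\ref{Thm:lower}(a). $\hfill\blacksquare$

\end{document}
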